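# Causal Bandits and Team Games: Approximate Mixed Equilibria at a Cost Independent of the Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sets $N$ variables, each with $A$ possible values, and sees one noisy reward in $[0,1]$ whose mean is an arbitrary unknown function of all of them. It seeks an independently randomised setting that no intervention on a single variable improves by much. This is an approximate mixed Nash equilibrium of an identical-interest game. We show that $O(A\varepsilon^{-3}\log^2(A/\varepsilon))$ rewards suffice to make the largest available improvement at most $\varepsilon$ in expectation, for every $N$. We also show that $\Omega(A\varepsilon^{-3})$ rewards are necessary when $\varepsilon$ is small and $N\ge 1/\varepsilon$. The algorithm can be run by $N$ agents who share only the reward and a coin. Bounds free of $N$, though not claimed optimal, also hold for interventions on a fixed number of variables and for episodic Markov games with a common reward.

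## 1. Introduction

When many decisions contribute to one outcome, it is hard to tell which of them deserve credit. One expects learning to slow down as the number of decisions grows. We show that, for a standard notion of local optimality, the cost stays bounded.

Consider a grower whose glasshouse has a million controls, such as valves, vents and lamps. Each season he chooses all the settings and learns a single number, the yield. The controls may interact in any way, so he cannot hope to find the best combination. A more modest goal is a plan, possibly randomised, under which no single control is worth changing. How many seasons does this take?

The manuscript *Casual Bandits* (Anonymous; see also Lattimore et al., 2016) studies one step of this problem. There, independent causes have a fixed distribution $q$, the reward is an arbitrary function of them, and the learner looks for the best intervention on one cause. Its central observation is that one passive sample is informative about all these interventions at once. Maiti et al. (2022) extend this to more general graphs. When joint interventions are allowed, finding the best one takes exponentially many rounds in the worst case (Feng et al., 2023; Shahverdikondori et al., 2026).

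We let the learner choose $q$, and ask for a $q$ at which that one-step problem has almost nothing left to offer. Team theory calls such a plan person-by-person optimal (Radner, 1962). In game theory it is a Nash equilibrium of the game in which each variable is a player and all players receive the same reward.

Every finite-sample guarantee that we know for this problem grows polynomially with $N$. Coordinate ascent uses $\tilde O(NA/\varepsilon^3)$ samples (Song et al., 2022). Gradient methods have bounds polynomial in $N$ with higher powers of $1/\varepsilon$ (Leonardos et al., 2022; Ding et al., 2022). Dong et al. (2024) obtain a cumulative equilibrium gap of order $T^{4/5}$ in $T$ rounds. These results cover the larger class of potential games. Cen et al. (2022) give an iteration count free of $N$ for identical interests, but assume exact access to each player's expected payoffs. In general binary-action games, approximate correlated equilibria take order $\log N$ payoff queries (Goldberg & Roth, 2016), and well-supported Nash equilibria take exponentially many (Babichenko, 2016).

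Even naming a profitable variable has a cost that grows with $N$. If the reward is $\mathbb 1\{X_i=1\}$ for a uniformly random unknown $i$, then $T$ rounds identify $i$ with probability at most $2^T/N$. An algorithm whose cost is free of $N$ must therefore correct the variables that matter without finding out which they are.

We give such an algorithm. With rewards in $[0,1]$, its expected equilibrium gap after $T$ rounds is $O((A\log^2T/T)^{1/3})$ for every $N$ (Theorem 2). The gaps of the plans that it actually plays sum to $O(A^{1/3}(T\log T)^{2/3})$ in expectation (Theorem 7). Both rates are optimal up to the logarithm when $T\ge A$ and $N\ge(T/A)^{1/3}$ (Theorem 8).

## 2. Problem Setup

There are $N$ variables with values in $[A]=\{1,\dots,A\}$, where $A\ge2$, and an unknown function $r:[A]^N\to[0,1]$. A *plan* $q=(q_1,\dots,q_N)$ consists of a distribution $q_i$ on $[A]$ for each variable. We identify it with the product distribution $q(x)=\prod_i q_{i,x_i}$.

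In round $t$ the learner chooses a plan $q_t$, draws $X_t\sim q_t$, and observes a reward $Y_t\in[0,1]$. Given $X_t$ and the past, $Y_t$ has mean $r(X_t)$. Point masses are allowed as plans. Define

$$
\mu(q)=\mathbb E_q[r(X)],\qquad \mu_{i,j}(q)=\mathbb E_q[r(X)\mid do(X_i=j)].
$$

The second quantity depends only on $q_{-i}$, the distributions of the other variables. The *gaps* of $q$ are

$$
\Delta_i(q)=\max_j\mu_{i,j}(q)-\mu(q),\qquad \Delta(q)=\max_i\Delta_i(q).
$$

They lie in $[0,1]$, and $q$ is an $\varepsilon$-Nash equilibrium exactly when $\Delta(q)\le\varepsilon$.

After $T$ rounds the learner recommends a plan $\hat q$. Its simple and cumulative regret are

$$
R^{\mathrm s}_T=\mathbb E[\Delta(\hat q)],\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(q_t).
$$

The second is often called Nash regret. Both compare a plan with its own single-variable modifications, and neither compares it with the global optimum. In both, the maximum over variables is inside the expectation.

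**Remark 1.** No causal graph has to be known. In any causal model, with or without hidden confounders, let $x_i$ encode what is done to the $i$th manipulable variable, and put $r(x)=\mathbb E[Y\mid do(x)]$. Leaving a variable alone can be one of its $A$ options.

## 3. Upper Bound on the Simple Regret

Two consequences of independence drive the algorithm.

The first is that conditioning on $X_i=j$ is the same as intervening. Suppose that we *accept* round $t$ with probability $(1+Y_t)/2$. Put $g(x)=(1+r(x))/2$ and $g(q)=(1+\mu(q))/2$. A sample accepted under plan $q$ has law

$$
Q_q(x)=\frac{q(x)g(x)}{g(q)}\le 2q(x),
$$

and its marginals satisfy

$$
Q_q(X_i=j)-q_{i,j}=q_{i,j}\,\frac{\mu_{i,j}(q)-\mu(q)}{1+\mu(q)}.\tag{1}
$$

So copying accepted samples moves every variable towards its better values at once.

The second is that few likely values can have a large effect. The random variables $\mathbb E_q[r(X)\mid X_i]-\mu(q)$ are projections of $r(X)$ onto mutually orthogonal subspaces. Bessel's inequality gives

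$$
\sum_{i,j}q_{i,j}\big(\mu_{i,j}(q)-\mu(q)\big)^2\le \operatorname{Var}_q r(X)\le\tfrac14 .\tag{2}
$$

**Algorithm 1** Accept and Resample

> **Input:** horizon $T$, batch size $h$.
>
> Set $\alpha=1/A$. Draw $q_i\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ independently for each $i$.
>
> Repeat the following *phase* until $T$ rounds have been played:
> 1. Play $q$, accepting each round with probability $(1+Y_t)/2$, until $h$ rounds have been accepted.
> 2. Let $c_{i,j}$ be the number of these $h$ rounds in which variable $i$ took value $j$.
> 3. Draw a new $q_i\sim\mathrm{Dirichlet}(\alpha+c_{i,1},\dots,\alpha+c_{i,A})$ independently for each $i$.
>
> Recommend $\hat q=q_t$ for a uniformly random $t\in\{1,\dots,T\}$.

Throughout, $T\ge2$ and $\Lambda=\log_2(4T)$.

**Theorem 2.** *Let $h=\lceil\frac12(T\Lambda/A)^{1/3}\rceil$. For every $N$ and every $r:[A]^N\to[0,1]$, Algorithm 1 satisfies*

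$$
R^{\mathrm s}_T\le 42\left(\frac{A\Lambda^2}{T}\right)^{1/3}.
$$

*In particular, $O(A\varepsilon^{-3}\log^2(A/\varepsilon))$ rounds suffice for $R^{\mathrm s}_T\le\varepsilon$.*

This removes the factor $N$ from the bound for coordinate ascent and keeps its powers of $A$ and $\varepsilon$.

For the analysis, let the algorithm run forever. Let $q^n$ be the plan of phase $n=0,1,\dots$, and let $\mathbf x^n$ be its batch of $h$ accepted samples. For $n\ge1$, let $B_n$ be the conditional law, given $q^n$ alone, of a uniformly chosen member of $\mathbf x^{n-1}$. Thus $B_n$ describes the samples that produced $q^n$, while $Q_{q^n}$ describes the samples that $q^n$ will produce. Define

$$
\kappa_n=\mathbb E\,\mathrm{KL}(B_n\,\|\,Q_{q^n}).
$$

We first show that these two laws nearly agree in most phases. We then show that a profitable intervention forces them apart.

**Lemma 3.** $\sum_{n\ge1}\kappa_n\le\log2$.

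*Proof.* Let $\pi$ be the law of $q^0$. Define a probability measure on plans and batches $\mathbf x=(x^1,\dots,x^h)$ by

$$
\nu(dq,\mathbf x)=\frac1Z\,\pi(dq)\prod_{k=1}^h q(x^k)g(x^k),\qquad Z=\mathbb E_\pi[g(q)^h]\le1 .
$$

Under $\nu$, the law of $\mathbf x$ given $q$ is $Q_q^{\otimes h}$. The law of $q$ given $\mathbf x$ is proportional to $\pi(dq)\prod_{i,j}q_{i,j}^{c_{i,j}}$, which is the product of Dirichlet laws in step 3. So the algorithm alternates between the two conditionals of $\nu$.

Let $\nu_1$ and $\nu_2$ be the marginals of $\nu$, and put $K_n=\mathrm{KL}(\mathrm{Law}(q^n)\|\nu_1)$. Since $d\pi/d\nu_1=Z/g(q)^h\le2^h$, we have $K_0\le h\log2$. Data processing, followed by the chain rule in both orders, gives

$$
\begin{aligned}
K_{n-1}&\ge \mathrm{KL}\big(\mathrm{Law}(\mathbf x^{n-1})\,\|\,\nu_2\big)
=\mathrm{KL}\big(\mathrm{Law}(q^n,\mathbf x^{n-1})\,\|\,\nu\big)\\
&=K_n+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf x^{n-1}\mid q^n)\,\|\,Q_{q^n}^{\otimes h}\big).
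\end{aligned}
$$

Divergence from a product measure is at least the sum of the marginal divergences. By this fact and convexity, the last term is at least $h\kappa_n$. Summing over $n$ proves the lemma. □

The next lemma controls a sum over all variables by a single divergence.

**Lemma 4.** *Fix a plan $q$, values $j_i\in[A]$ and weights $\phi_i\in[0,1]$. Put $s_i=q_{i,j_i}$ and*

$$
F(x)=\sum_i\phi_i\big(\mathbb 1\{x_i=j_i\}-s_i\big),\qquad V=\sum_i\phi_i^2s_i .
$$

*Then every distribution $B$ on $[A]^N$ satisfies*

$$
\mathbb E_{Q_q}F-\mathbb E_BF\le16\,\mathrm{KL}(B\|Q_q)+V/4 .
$$

*Proof.* Write $Q=Q_q$, $\lambda=1/16$ and $v=\lambda^2V$. Under $q$, the terms of $F$ are independent, centred and bounded by 1, and their total variance is at most $V$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_qe^{-\lambda F}\le e^v$. We claim that

$$
\log\mathbb E_Qe^{-\lambda F}+\lambda\mathbb E_QF\le4v .\tag{3}
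$$

Suppose first that $v\le1$. The function $e^{-z}-1+z$ is nonnegative and $Q\le2q$, so the left side is at most

$$
\mathbb E_Q[e^{-\lambda F}-1+\lambda F]\le2\,\mathbb E_q[e^{-\lambda F}-1+\lambda F]\le2(e^v-1)\le4v .
$$

If $v>1$, then $Q\le2q$ and Cauchy–Schwarz bound the left side by $\log2+v+\sqrt{2v}\le4v$. This proves (3).

Apply the variational inequality $\mathbb E_BG\le\mathrm{KL}(B\|Q)+\log\mathbb E_Qe^G$ to $G=\lambda(\mathbb E_QF-F)$, and divide by $\lambda$. □

The third lemma describes the previous batch. Its important feature is the negative term $-\alpha$, which does not shrink when the best value of a variable is rarely played.

**Lemma 5.** *Let $\phi:[0,1]\to[0,1]$ be Lipschitz, with $\phi(0)=0$ and $z\phi'(z)\le(\ell+1)\phi(z)$ almost everywhere. Fix $n\ge1$ and $i$. Let $j_i$ be the smallest maximiser of $j\mapsto\mu_{i,j}(q^n)$. Put $s_i=q^n_{i,j_i}$ and $\phi_i=\phi(\Delta_i(q^n))$, and let $c_i$ be the number of members of $\mathbf x^{n-1}$ whose $i$th coordinate is $j_i$. Then*

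$$
\mathbb E[\phi_i(c_i-hs_i)]\le\mathbb E\big[\phi_i\big((\ell+2)s_i-\alpha\big)\big].
$$

*Proof.* Condition on $\mathbf x^{n-1}$ and $q^n_{-i}$. This fixes $j_i$, $c_i$ and every $\mu_{i,j}(q^n)$, and leaves $q^n_i$ with its Dirichlet law. Condition further on the ratios $q^n_{i,j}/(1-s_i)$ for $j\ne j_i$, which under a Dirichlet law are independent of $s_i$.

Now $s_i\sim\mathrm{Beta}(a,b)$ with $a=c_i+\alpha>0$ and $b=h+1-a>0$. Also $\Delta_i=(1-s_i)d$ for a constant $d\in[0,1]$. If $d=0$, both sides vanish conditionally. Otherwise let $f(s)=\phi((1-s)d)$. The function $s^a(1-s)^bf(s)$ vanishes at 0 and at 1, so integrating its derivative gives

$$
\mathbb E\big[(a-(h+1)s_i)f(s_i)\big]=-\mathbb E[s_i(1-s_i)f'(s_i)]=\mathbb E[s_i\Delta_i\phi'(\Delta_i)]\le(\ell+1)\,\mathbb E[s_i\phi_i].
$$

Rearrange and remove the conditioning. □

We can now bound the sum of all the large gaps,

$$
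\Gamma_\varepsilon(q)=\sum_i\Delta_i(q)\,\mathbb 1\{\Delta_i(q)\ge\varepsilon\}.
$$

**Proposition 6.** *For every batch size $h\ge1$ and every $\varepsilon\ge8\Lambda/h$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=1}^T\min\{1,\Gamma_\varepsilon(q_t)\}\le26Ah^2 .
$$

*Proof.* Let $\ell=\log_2T\ge1$, so that $(\ell+2)/h\le\varepsilon/8$. The function $\phi(z)=z\min\{1,z/\varepsilon\}^\ell$ meets the conditions of Lemma 5. Fix $n\ge1$, write $\Delta_i=\Delta_i(q^n)$, and form $F$ and $V$ from the quantities $j_i,s_i,\phi_i$ of that lemma.

Equation (1), Lemma 5 and the inequality $\phi_i\le\Delta_i$ give, respectively,

$$
\mathbb E_{Q_{q^n}}F\ge\frac12\sum_i\phi_is_i\Delta_i,\qquad
\mathbb E[\mathbb E_{B_n}F]\le\mathbb E\sum_i\phi_i\Big(\frac{\varepsilon s_i}8-\frac\alpha h\Big),\qquad
V\le\sum_i\phi_is_i\Delta_i .
$$

Apply Lemma 4 conditionally on $q^n$, with $B=B_n$, and take expectations:

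$$
\frac\alpha h\,\mathbb E\sum_i\phi_i\le16\kappa_n+\mathbb E\sum_i\phi_is_i\Big(\frac\varepsilon8-\frac{\Delta_i}4\Big).
$$

Only indices with $\Delta_i<\varepsilon/2$ contribute positively to the last sum. For these, $\phi_i\le2^{1-\ell}\Delta_i^2/\varepsilon$. By (2), the sum is therefore at most $2^{-2-\ell}\sum_is_i\Delta_i^2\le1/T$. Since $\phi_i=\Delta_i$ whenever $\Delta_i\ge\varepsilon$, we conclude that

$$
\mathbb E\,\Gamma_\varepsilon(q^n)\le Ah\,(16\kappa_n+1/T).
$$

The first $T$ rounds lie in phases $0,\dots,T$. Given $q^n$, phase $n$ has expected length $h/g(q^n)\le2h$. By Lemma 3, the quantity in the statement is at most

$$
2h+2Ah^2(16\log2+1)\le26Ah^2 .\qquad\square
$$

*Proof of Theorem 2.* Every plan has $\Delta(q)\le\varepsilon+\min\{1,\Gamma_\varepsilon(q)\}$. Taking $\varepsilon=8\Lambda/h$ in Proposition 6 gives

$$
T R^{\mathrm s}_T=\mathbb E\sum_{t=1}^T\Delta(q_t)\le\frac{8T\Lambda}h+26Ah^2 .\tag{4}
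$$

Let $y=(T\Lambda/A)^{1/3}$. If $y<1$, the claimed bound exceeds 1 and there is nothing to prove. Otherwise $y/2\le h\le y$, and the right side of (4) is at most $42A^{1/3}(T\Lambda)^{2/3}$. □

## 4. Upper Bound on the Cumulative Regret

Algorithm 1 has no separate exploration stage, so the same analysis covers the plans that it plays while learning.

**Theorem 7.** *For every $N$ and every $r:[A]^N\to[0,1]$, Algorithm 1 has the following properties.*

*(a) With $h$ as in Theorem 2, $R_T\le42A^{1/3}(T\Lambda)^{2/3}$.*

*(b) Let $\varepsilon\in(0,1]$ and $h=\lceil8\Lambda/\varepsilon\rceil$. The expected number of rounds $t\le T$ with $\Delta(q_t)\ge\varepsilon$ is $O(A\varepsilon^{-3}\log^2T)$.*

*Proof.* Part (a) is the bound on (4). For part (b), apply Proposition 6 and use $\mathbb 1\{\Delta(q)\ge\varepsilon\}\le\min\{1,\Gamma_\varepsilon(q)\}/\varepsilon$. □

The update of $q_i$ uses only the values taken by variable $i$ and the list of accepted rounds. The algorithm can therefore be run by $N$ agents who see the reward and share the acceptance coin. An agent needs to know neither the actions of the others nor how many others there are.

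## 5. Lower Bounds

A single variable gives an ordinary bandit, whose simple regret is of order $\sqrt{A/T}$. With many variables the slower rate of Theorem 2 is unavoidable, because improvements may have to be discovered one after another.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For all $A\ge2$, $N\ge1$ and $T\ge A$, every learner has an instance with Bernoulli rewards on which*

$$
R^{\mathrm s}_T\ge c\min\Big\{(A/T)^{1/3},\ \sqrt{NA/T}\Big\}.
$$

*The same statement holds for $R_T/T$.*

The learner here may be fully centralised and may recommend a mixed plan. For small $\varepsilon$ and $N\ge1/\varepsilon$, the theorem shows that $R^{\mathrm s}_T\le\varepsilon$ requires $T=\Omega(A/\varepsilon^3)$.

Fix $L\le N$ and $0<\gamma\le1/(2L)$. A secret $\theta\in[A]^L$ turns each $x\in[A]^N$ into a walk $W_0=0,W_1,\dots,W_L$. Its $m$th step is $+1$ if $x_m=\theta_m$ and $-3$ otherwise. Put

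$$
M_m(x)=\max_{0\le i\le m}W_i,\qquad r_\theta(x)=\tfrac14+\gamma M_L(x)\in[\tfrac14,\tfrac34].
$$

We first check that every approximate equilibrium reveals the secret.

**Lemma 9.** *If $\Delta(q)<\gamma/30$ under $r_\theta$, then $q_{i,\theta_i}>14/15$ for every $i\le L$.*

*Proof.* Suppose not, and let $i$ be the first index that fails. Under $q$, each earlier step $\xi$ satisfies $\mathbb E\,2^{-\xi}\le\frac{14}{15}\cdot\frac12+\frac8{15}=1$. Hence $2^{W_{i-1-k}-W_{i-1}}$, for $k=0,\dots,i-1$, is a nonnegative supermartingale started at 1. It reaches 2 with probability at most $1/2$. So $W_{i-1}=M_{i-1}$ with probability at least $1/2$.

Independently, $X_i\ne\theta_i$ with probability at least $1/15$. Suppose that both events occur, and let $z=\max_{m\ge i}(W_m-W_i)\ge0$. Replacing $X_i$ by $\theta_i$ changes $M_L-W_{i-1}$ from $\max\{0,z-3\}$ to $z+1$, an increase of at least 1. This replacement never decreases $M_L$. Therefore $\Delta_i(q)\ge\gamma/30$, a contradiction. □

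Next we show that the costs of learning the $L$ symbols add up.

**Lemma 10.** *There are absolute constants $\gamma_0,c_0>0$ with the following property. Let $\theta$ be uniform and let $\gamma\le\min\{\gamma_0,1/(2L)\}$. If a learner outputs $\hat\theta=\theta$ with probability at least $0.9$ after $T$ rounds, then $T\ge c_0AL/\gamma^2$.*

*Proof.* Let $\rho=\sqrt{2/3}$. For $0\le m\le L$ define

$$
Z_m(x)=\rho^{M_m-W_m}\in(0,1],\qquad G_m(x)=\sum_{i=m+1}^L\mathbb 1\{x_i=\theta_i\}Z_{i-1}(x).
$$

*Step 1: three estimates.* The running maximum increases only at a correct step taken from the maximum, where $Z_{i-1}=1$. Hence

$$
0\le M_L-M_m\le G_m .\tag{5}
$$

A correct step multiplies $Z$ by at most $1/\rho$, and a wrong step multiplies it by $\rho^3$. So $Z_i\le\rho^3Z_{i-1}+\rho^{-1}\mathbb 1\{x_i=\theta_i\}Z_{i-1}$. Summing over $i>m$ gives

$$
\sum_{i=m}^{L}Z_i\le\frac{1+G_m/\rho}{1-\rho^3}\le3(1+G_m).\tag{6}
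$$

Now fix $x$ and $\theta_{\le m}$, and let $\theta_{>m}$ be uniform. Each later step is correct with probability $1/A\le1/2$. It therefore multiplies the expectation of $Z^2$ by at most $\frac12\cdot\frac32+\frac12\cdot\frac8{27}<0.9$. By Minkowski's inequality,

$$
\mathbb E[G_m(x)^2]\le\frac{Z_m(x)^2}{A(1-\sqrt{0.9})^2}\le\frac{400\,Z_m(x)}A .\tag{7}
$$

*Step 2: each position needs many rounds.* Put $b=1/300$ and $u=bA/(8000\gamma^2)$. Choose $\gamma_0$ so that $u\ge1$. Let $\tau_m$ be the first $t\le T$ with $\gamma^2\sum_{s\le t}G_m(X_s)^2>b$, and let $\tau_m=T+1$ if there is none. Define

$$
U_m=\sum_{t<\tau_m}Z_m(X_t).
$$

We claim that $\mathbb P(U_m\ge u)\ge0.2$ for each $m<L$.

Let $\mathbb P_m$ be the law of the experiment when the mean reward is changed to $\frac14+\gamma M_m$. Consider the *stopped record*. It consists of $\theta$, the draws $X_t$ with $t\le\min\{\tau_m,T\}$, the rewards with $t<\tau_m$, and the output $\hat\theta$ if $\tau_m>T$. Whether $t<\tau_m$ is decided before $Y_t$ is drawn.

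For Bernoulli means $p,p'\in[\frac14,\frac34]$, the divergence is at most $\frac{16}3(p-p')^2$. By (5) and the chain rule, the laws of the stopped record under $\mathbb P$ and $\mathbb P_m$ have divergence at most $16b/3$. By Pinsker's inequality, their total variation distance is at most $0.1$.

The stopped record determines the event

$$
E=\{U_m\ge u\}\cup\{\tau_m>T,\ \hat\theta_{m+1}\ne\theta_{m+1}\}.
$$

If $E$ fails, then either $\hat\theta_{m+1}=\theta_{m+1}$, or both $\tau_m\le T$ and $U_m<u$. Under $\mathbb P_m$, the suffix $\theta_{>m}$ is independent of $\theta_{\le m}$, the history and the output, taken together. So the first alternative has $\mathbb P_m$-probability $1/A\le0.5$.

For the second alternative, let $\sigma$ be the largest $t\le T$ with $\sum_{s\le t}Z_m(X_s)\le2u$. It depends only on $\theta_{\le m}$ and the history. Because $Z_m\le1\le u$, the second alternative implies $\tau_m\le\sigma$, and hence $\gamma^2\sum_{s\le\sigma}G_m(X_s)^2>b$. By (7) and Markov's inequality, this has $\mathbb P_m$-probability at most $800u\gamma^2/(Ab)=0.1$.

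Thus $\mathbb P_m(E)\ge0.4$, and so $\mathbb P(E)\ge0.3$. Since $\mathbb P(\hat\theta\ne\theta)\le0.1$, the claim follows.

*Step 3: the rounds cannot be shared much.* As $G_m$ is nonincreasing in $m$ and $G_L=0$, we have $\tau_0\le\dots\le\tau_L=T+1$. Let $m(t)=\min\{m:\tau_m>t\}$. For each $m<L$, the rounds with $m(t)=m$ precede $\tau_m$, so their values of $G_m(X_t)^2$ sum to at most $b/\gamma^2$. By (6) and Cauchy–Schwarz,

$$
\sum_{m<L}U_m\le\sum_{t=1}^T\sum_{m\ge m(t)}Z_m(X_t)\le3\sum_{t=1}^T\big(1+G_{m(t)}(X_t)\big)\le3T+\frac{3\sqrt{TLb}}\gamma .
$$

By Step 2, the left side has expectation at least $Lu/5$. Writing $y=T\gamma^2/(AL)$ and dividing by $AL/\gamma^2$, we obtain $b/40000\le3y+3\sqrt{yb/A}$. Hence $y$ is at least an absolute constant. □

*Proof of Theorem 8.* Fix $c_1>0$ with $c_1\le\min\{\gamma_0,1/2\}$ and $c_1^2<c_0$. Take

$$
L=\min\{N,\lceil(T/A)^{1/3}\rceil\},\qquad\gamma=c_1\min\{1/L,\sqrt{AL/T}\}.
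$$

Then $T<c_0AL/\gamma^2$. Let $\hat\theta_i$ be a mode of $\hat q_i$. By Lemma 10, $\hat\theta\ne\theta$ with probability more than $0.1$. By Lemma 9, the simple regret averaged over $\theta$ is at least $\gamma/300$. Finally, $\gamma\ge\frac{c_1}2\min\{(A/T)^{1/3},\sqrt{NA/T}\}$.

For the cumulative bound, observe that recommending the plan of a uniformly random round has simple regret $R_T/T$. □

## 6. Extensions

Independence of $N$ persists in three richer settings. We do not claim optimal rates for them.

### Interventions on several variables

A different, centralised algorithm protects against joint changes to $k$ variables. It writes the current plan as an average of other plans and searches among those.

**Theorem 11.** *Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. In the setting of Section 2, some learner uses $(Ak/\varepsilon)^{O(k)}\log^2(2/\delta)$ rounds and, with probability at least $1-\delta$, returns a plan that no intervention on at most $k$ variables improves by more than $\varepsilon$.*

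*Proof.* Put $M=\lceil16/\varepsilon\rceil$, $\eta=\varepsilon/(2k(M+1))$ and $\rho_m=(M+1-m)\eta$. Let $\mathsf u$ be the uniform distribution on $[A]$, and let $e_j$ be the point mass at $j$. Start from the uniform plan. At stage $m=0,\dots,M$, every entry of the current plan $q$ will be at least $\rho_m/A$.

Generate a random candidate $q'$ by treating each $i$ independently. With probability $\eta$, pick a uniform $j$ and set $q'_i=(1-\rho_{m+1})e_j+\rho_{m+1}\mathsf u$. Otherwise set $q'_i=(q_i-\eta\mathsf u)/(1-\eta)$. Then $\mathbb Eq'_i=q_i$, and every entry of $q'$ is at least $\rho_{m+1}/A$.

Suppose that some intervention on at most $k$ variables gains more than $\varepsilon$ at $q$. With probability at least $(\eta/A)^k$, each of those variables picks the value that this intervention prescribes. Since $\mu$ is multilinear, the conditional mean of $\mu(q')$ on this event is at least

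$$
\mu(q)+\varepsilon-k\rho_{m+1}\ge\mu(q)+\varepsilon/2 .
$$

As $\mu$ takes values in $[0,1]$, a candidate gains at least $\varepsilon/4$ with probability at least $p=(\varepsilon/4)(\eta/A)^k$.

At each stage draw $\lceil p^{-1}\log(2(M+1)/\delta)\rceil$ candidates. Estimate their mean rewards, and that of $q$, to within $\varepsilon/32$. By Hoeffding's inequality this can be done with total failure probability $\delta/2$ within the stated number of rounds. Move to a candidate with estimated gain at least $\varepsilon/8$ if there is one, and otherwise return $q$.

When the estimates are accurate, each move gains at least $\varepsilon/16$, so the procedure stops by stage $M$. Accurate estimates also ensure that it does not stop when a candidate gains $\varepsilon/4$. The probability that some stage has a profitable intervention but no such candidate is at most $\delta/2$. □

### Variables observed before acting

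Consider an unknown acyclic causal model, possibly with hidden variables, that has $N$ decision variables and a reward in $[0,1]$. Decision $i$ is taken after seeing a context $C_i\in[S]$ that it does not itself affect, such as the configuration of its observed parents. A *rule* for $i$ assigns a distribution on $[A]$ to each context. Measure the gap by the largest gain from replacing one variable's entire rule, as in Lauritzen & Nilsson (2001).

**Corollary 12.** *In this setting, cumulative regret at most $42A^{1/3}(ST\Lambda)^{2/3}$ is achievable for every $N$.*

*Proof.* Run Algorithm 1 with one variable for each pair $(i,s)$, drawing all $NS$ values before each round. The mean reward is $\sum_s\mathbb E[Y\mathbb 1\{C_i=s\}]$, and term $s$ depends on the rule of $i$ only through its entry for $s$. So replacing that rule gains at most

$$
\min\Big\{1,\sum_s\Delta_{(i,s)}\Big\}\le S\varepsilon+\min\{1,\Gamma_\varepsilon\}.
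$$

Proposition 6 bounds the regret by $8ST\Lambda/h+26Ah^2$. Take $h=\lceil\frac12(ST\Lambda/A)^{1/3}\rceil$ and conclude as in Theorem 2. □

### Markov games with a common reward

Now let $N$ agents, each with $A$ actions, act in an unknown episodic Markov game. It has $S$ observed states in $H$ layers, a fixed initial state, and a common reward in $[0,1/H]$ at each step. The following reduction uses the policy-cover scheme of Daskalakis et al. (2023).

**Corollary 13.** *With probability at least $1-\delta$, a centralised learner finds a Markov product policy from which no agent can gain more than $\varepsilon$ by changing its whole policy. The number of episodes is polynomial in $S,H,A,1/\varepsilon$ and $\log(1/\delta)$, and does not depend on $N$.*

*Proof.* Let $\beta=\varepsilon/(6S)$. Maintain a set $\mathcal K$ of states, each with a stored policy that reaches it with probability at least $\beta$. Initially $\mathcal K$ contains only the initial state. In the *modified game*, entering a state outside $\mathcal K$ ends the episode and pays $1/H$ for that step and each later one.

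Build a policy $\sigma$ by visiting the states of $\mathcal K$ from the last layer to the first. At state $s$, apply Theorem 11 with $k=1$ and accuracy $\varepsilon/(2H)$. To simulate a round, run the stored policy until an episode reaches $s$, play the proposed actions, follow $\sigma$ afterwards, and report the modified return from $s$. Define $\sigma$ arbitrarily outside $\mathcal K$. By backward induction, no agent can gain more than $\varepsilon/2$ in the modified game.

Next run $\sigma$ and estimate the probability of visiting each state to within $\beta$. If some state outside $\mathcal K$ has estimate at least $2\beta$, add it to $\mathcal K$, store $\sigma$ for it, and rebuild. Otherwise return $\sigma$, which then leaves $\mathcal K$ with probability at most $3\beta S=\varepsilon/2$.

The modified value of any policy is at least its true value. For the returned policy it exceeds the true value by at most $\varepsilon/2$. So no agent gains more than $\varepsilon$ in the true game.

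There are at most $S$ builds and $S^2$ calls to Theorem 11. Each simulated round takes a geometric number of episodes with mean at most $1/\beta$. Chernoff bounds and a union bound give the claim. □

## 7. Discussion

Algorithm 1 is close to familiar procedures. Refitting a product distribution to rewarded samples is the idea behind estimation-of-distribution algorithms (Mühlenbein & Paaß, 1996) and the method of Dayan & Hinton (1997). Gibbs sampling with replicated latent variables is used for optimisation by Doucet et al. (2002). Watkins & Buttkewitz (2014) study genetic algorithms whose stationary law, like $\nu$, is an exchangeable prior multiplied by a product of fitnesses. Monotone improvement for teams of learning automata goes back to Narendra & Wheeler (1983).

The sampler need not mix, and the proof does not ask it to. The decreasing divergence in Lemma 3 is a form of the free fitness of Iwasa (1988). Drawing conclusions from a small loss of divergence, without mixing, is the approach of Balasubramanian et al. (2022) and Liu et al. (2024).

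What we add is the passage from that small loss to a guarantee for all variables at once, with no union bound over them. Lemma 4 charges all profitable interventions to one divergence. Lemma 5 uses the fact that the payoffs $\mu_{i,j}$ do not depend on $q_i$, so no derivatives across variables appear. Inequality (2) absorbs the arbitrarily many variables with small gaps. The Dirichlet parameter $1/A$ keeps the total prior weight of each variable equal to one, which makes the sample bound linear in $A$ up to logarithms.

The hard instance is an error-tolerant relative of the LeadingOnes function (Droste et al., 2006). It hides its coordinates in sequence, as do the lower bounds for stochastic nonconvex optimisation of Arjevani et al. (2023). Tolerance to errors is what rules out spurious mixed equilibria in Lemma 9.

Our guarantees concern mixed plans. For pure equilibria of Markov potential games, Song et al. (2022) prove a lower bound that is linear in the number of players.

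## 8. Future Open Questions

- Can the factor $(\log T)^{2/3}$ in Theorems 2 and 7(a) be removed?
- What is the minimax rate when $N$ is much smaller than $(T/A)^{1/3}$?
- Does a bound free of $N$ hold in games with a bounded potential, where players observe different rewards?
- Can the optimal rate be reached without the shared coin?

## 9. Conclusion

With a bounded common reward, the number of rounds needed to reach expected equilibrium gap $\varepsilon$, in the worst case over all numbers of variables, is $A/\varepsilon^3$ up to a factor of $\log^2(A/\varepsilon)$. Identifying the best single intervention becomes harder as variables are added. Reaching a randomised plan that no single intervention improves by much has a cost that stays bounded.

## References

Anonymous. *Casual Bandits*. Manuscript.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

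Babichenko, Y. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.

Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A., and Zhang, M. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

Cen, S., Chen, F., and Chi, Y. Independent natural policy gradient methods for potential games: finite-time global convergence with entropy regularization. *CDC*, 2022.

Daskalakis, C., Golowich, N., and Zhang, K. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

Dayan, P. and Hinton, G. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

Ding, D., Wei, C.-Y., Zhang, K., and Jovanović, M. Independent policy gradient for large-scale Markov potential games: sharper rates, function approximation, and game-agnostic convergence. *ICML*, 2022.

Dong, J., Wang, B., and Yu, Y. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*, 2024.

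Doucet, A., Godsill, S., and Robert, C. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 2002.

Droste, S., Jansen, T., and Wegener, I. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 2006.

Feng, S., Xiong, N., and Chen, W. Combinatorial causal bandits without graph skeleton. arXiv:2301.13392, 2023.

Goldberg, P. and Roth, A. Bounds for the query complexity of approximate equilibria. *ACM Transactions on Economics and Computation*, 2016.

Iwasa, Y. Free fitness that always increases in evolution. *Journal of Theoretical Biology*, 1988.

Lattimore, F., Lattimore, T., and Reid, M. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.

Lauritzen, S. and Nilsson, D. Representing and solving decision problems with limited information. *Management Science*, 2001.

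Leonardos, S., Overman, W., Panageas, I., and Piliouras, G. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

Maiti, A., Nair, V., and Sinha, G. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. *UAI*, 2022.

Mühlenbein, H. and Paaß, G. From recombination of genes to the estimation of distributions I. Binary parameters. *PPSN*, 1996.

Narendra, K. and Wheeler, R. An N-player sequential stochastic game with identical payoffs. *IEEE Transactions on Systems, Man, and Cybernetics*, 1983.

Radner, R. Team decision problems. *Annals of Mathematical Statistics*, 1962.

Shahverdikondori, M., Etesami, J., and Kiyavash, N. Graph learning is suboptimal in causal bandits. *AISTATS*, 2026.

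Song, Z., Mei, S., and Bai, Y. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

Watkins, C. and Buttkewitz, Y. Sex as Gibbs sampling: a probability model of evolution. arXiv preprint, 2014.
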